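# PREDICTIVE AND EMPIRICAL MEASURES IN DENSITY MODELS: OPTIMAL RATES AND DISCREPANCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_n$ and $a_n$ be the empirical and the predictive measures of an exchangeable sequence, and $\|\mu_n-a_n\|$ their uniform distance on a class $\mathcal D$ of sets. We ask how small this distance can be under a prior on densities. Call the prior regular if its random density, with respect to a given law $\lambda$, has mean bounded below and second moment bounded above. For every countable VC-class, the best rate in quadratic mean among regular priors is $1/n$ times the hereditary discrepancy of an $n$-sample from $\lambda$, up to logarithmic factors and a term $1/n$. For half spaces in $\mathbb R^d$, $d\ge2$, we give an exact criterion that needs no regularity. If $L$ is nondecreasing and slowly varying, some prior on densities attains the almost sure rate $n^{-(d+1)/(2d)}L(n)$ if and only if $\sum_n n^{-1}L(n)^{-2d}<\infty$. Necessity extends to conditionally identically distributed sequences. For convex subsets of the unit square, with $\lambda$ uniform, the best exponent among regular priors is $5/8$.

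*2020 Mathematics Subject Classification.* 60G09, 60G57, 62F15, 11K38.

*Key words and phrases.* Conditional identity in distribution – Discrepancy – Empirical measure – Exchangeability – Integral test – Predictive measure.

## 1. Introduction

Let $X=(X_n:n\ge1)$ take values in a Borel subset $S$ of a Polish space and be adapted to a filtration $\mathcal G=(\mathcal G_n)$. Given a class $\mathcal D$ of Borel sets, write

$$\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad a_n(\cdot)=P(X_{n+1}\in\cdot\mid\mathcal G_n),\qquad \|\sigma\|=\sup_{B\in\mathcal D}|\sigma(B)|,$$

where $\sigma$ is a signed measure. Unless otherwise stated, $X$ is exchangeable and $\mathcal G$ is its natural filtration. Then $X$ is conditionally i.i.d. given a random probability measure $\mu$, whose law is the prior.

Berti, Pratelli and Rigo [8] study the rate at which $\|\mu_n-a_n\|$ vanishes. For a VC-class they obtain the almost sure bound $O(\sqrt{\log\log n/n})$, and they note that the true rate can be $1/n$. Their conditions for the latter rate require absolute continuity with respect to a Ferguson-Dirichlet law, so that $\mu$ is discrete. Continuous data, however, are usually modeled by a prior on densities. In this paper we find the best rates available to such priors.

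The answer is combinatorial. The *hereditary discrepancy* of $x_1,\dots,x_n\in S$ is

$$\operatorname{disc}(x_1,\dots,x_n)=\max_{J\subset\{1,\dots,n\}}\ \min_{\chi\in\{-1,1\}^J}\ \sup_{B\in\mathcal D}\Big|\sum_{i\in J}\chi_iI_B(x_i)\Big|.$$

Fix a probability measure $\lambda$ on $S$, take $Y_1,Y_2,\dots$ i.i.d. with law $\lambda$, and set

$$H_n=1+\big(E\{\operatorname{disc}(Y_1,\dots,Y_n)^2\}\big)^{1/2}.$$

Call an exchangeable sequence *$\lambda$-regular* if $\mu$ has a jointly measurable density $f$ with respect to $\lambda$ and, for some constant $K$,

$$E\{f(x)\}\ge1/K\quad\text{and}\quad E\{f(x)^2\}\le K\qquad\text{for all }x\in S.\tag{1}$$

Let $\mathcal D$ be any countable VC-class. Theorem 1 states that, of the two inequalities

$$\frac1n\Big(\frac{c\,H_n}{\log n}-1\Big)\le\big(E\|\mu_n-a_n\|^2\big)^{1/2}\le\frac{C\,H_n(\log n)^{7/2}}n,$$

the first holds for every $\lambda$-regular sequence. The second holds for a suitable one, simultaneously for all $n\ge2$.

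For half spaces in $\mathbb R^d$, $d\ge2$, both condition (1) and the logarithmic gap can be removed. Theorem 2 is an integral test for the attainable rates. In particular, some prior on Lebesgue densities satisfies

$$\|\mu_n-a_n\|=O\big(n^{-\frac{d+1}{2d}}(\log n)^b\big)\quad\text{a.s.}$$

if and only if $b>1/(2d)$. At the critical value of $b$, this rate forces $\mu$ to be singular, even if $X$ is only conditionally identically distributed.

Convex sets do not form a VC-class and are treated in Theorem 3. Together, these results settle the four geometric examples of [8]. If $\lambda$ is uniform on $[0,1]^d$, $d\ge2$, the best exponents among $\lambda$-regular sequences are as follows (Corollary 4).

| $\mathcal D$ | Best exponent |
|---|---|
| lower orthants | $1$ |
| half spaces, or balls | $(d+1)/(2d)$ |
| convex sets, $d=2$ | $5/8$ |
| convex sets, $d\ge3$ | $2/(d+1)$ |

## 2. Motivations

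### 2.1. Approximating a Bayesian prediction

When $a_n$ has no closed form, [8] proposes to replace it by $\mu_n$. Closeness to $\mu_n$ of order $o(n^{-1/2})$ is familiar for kernel estimators [13], and it is part of the Bernstein-von Mises phenomenon for particular priors [10]. Those results do not say how far the error can be reduced. We are not aware of earlier published lower bounds valid over all priors of the kinds considered here. Our upper bounds concern priors built for the purpose. For a prior given in advance, only the lower bounds apply.

### 2.2. Existence of a density

Conditions for absolute continuity of $\mu$, in terms of the predictive densities, are given in [7]. Theorem 2 adds a sharp necessary condition which involves only predictions and frequencies of half spaces. Its series is analogous to the square summability condition of Kraft [15] for tail-free priors, but it applies with no structure on the prior.

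### 2.3. Irregularities of distribution

The best approximation of the uniform law by $n$ points has order $n^{-(d+1)/(2d)}$ on half spaces [2], [17]. On convex sets the order is $n^{-2/(d+1)}$, up to logarithms [4], [23], [24]. In our problem the points are random, and the density adapts to them by conditioning. The two problems have different answers: conditioning costs a logarithmic factor on half spaces, and it replaces $2/3$ by $5/8$ on planar convex sets.

### 2.4. Sources of the methods

Hereditary discrepancy is related to factorization through Hilbert space in [19], and to the error of private data release in [20], [21]. The proof of Theorem 1 builds on these ideas and on the volume argument of [16]. The chaining in Theorem 2 is modeled on [17], and the use of caps in Theorem 3 comes from [23]. Integration by parts and shifts of the prior are established Bayesian tools [11], [12], [22]. Heavy-tailed coefficients are used for adaptation in [1].

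## 3. Assumptions

Half spaces, balls, orthants and convex sets are taken to be closed. These classes are countably determined [8, Section 3]. Thus each can be replaced by a countable subclass without changing $\|\mu_n-a_n\|$.

An adapted sequence is *conditionally identically distributed* (c.i.d.) if $P(X_k\in\cdot\mid\mathcal G_n)=a_n$ a.s. whenever $k>n\ge0$. This covers exchangeable sequences. In the c.i.d. case there is still a $\mathcal G_\infty$-measurable random probability measure $\mu$ with $a_n=E(\mu\mid\mathcal G_n)$; see [5]. Put

$$M_n=n(\mu_n-a_n).$$

For bounded Borel $g$, the sequence

$$M_n(g)=E\{n(\mu_n-\mu)(g)\mid\mathcal G_n\}\tag{2}$$

is a martingale. Hence $\|M_n\|$ is a submartingale, as observed in [6].

Condition (1) holds, for instance, if $f\propto e^G$ with $G$ a bounded Gaussian process. Its first part prevents the prior from avoiding the region where $\mathcal D$ is rich.

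We write $|Z|_p=(E|Z|^p)^{1/p}$ and use $|\cdot|$ for Hilbert norms. Positive constants $c,C$ may change from line to line. Three known facts are needed. In the first two, $Y_1,\dots,Y_n$ are i.i.d. with law $\nu$, and $n\ge2$.

**(F1)** If $g_1,\dots,g_N$ satisfy $|g_k|\le\beta$ and $n\nu(g_k^2)\le\beta^2$, then

$$\Big|\max_k\Big|\sum_{i=1}^n\{g_k(Y_i)-\nu(g_k)\}\Big|\Big|_2\le C\beta\log(2N).$$

This follows from Bernstein's inequality [25, Section 2.2].

**(F2)** Let $\mathcal D$ be a countable VC-class. There are $\mathcal D_n\subset\mathcal D$ and a map $B\mapsto B'$ from $\mathcal D$ to $\mathcal D_n$ such that $\lambda(B\Delta B')\le1/n$. Both $\mathcal D_n$ and the partition it generates have at most $n^C$ elements. Moreover, if $\nu\le t\lambda$, then

$$\Big|\sup_B\sum_{i=1}^nI_{B\Delta B'}(Y_i)\Big|_2\le C(t+\log n).$$

Here $C$ depends only on the VC-dimension. See [18, Chapter 5] for the cardinalities. The last bound follows by integrating the relative deviation inequality [9, Theorem 5.1].

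**(F3)** A matrix with $N$ rows and entries $\langle w_k,u_i\rangle$ has hereditary discrepancy at most $C\sqrt{\log(2N)}\max_k|w_k|\max_i|u_i|$. This consequence of [3] is inequality (2) of [19].

## 4. Results

We treat VC-classes, half spaces and convex sets in turn.

### 4.1. Vapnik-Cervonenkis classes

**Theorem 1.** *Let $\mathcal D$ be a countable VC-class and $\lambda$ a probability measure on $S$.*

(i) *Every $\lambda$-regular sequence satisfies*

$$H_n\le C\log n\,\Big\{1+n\big(E\|\mu_n-a_n\|^2\big)^{1/2}\Big\}\qquad\text{for all }n\ge2,$$

*where $C$ depends only on $K$ and the VC-dimension.*

(ii) *There is a $\lambda$-regular sequence such that*

$$\big(E\|\mu_n-a_n\|^2\big)^{1/2}\le C\,H_n(\log n)^{7/2}/n\qquad\text{for all }n\ge2,$$

*and $\|\mu_n-a_n\|=O\big(H_n(\log n)^5/n\big)$ a.s.*

*Proof.* Both parts rest on decompositions

$$I_B(x)=\langle w_B,u(x)\rangle+r_B(x),\qquad|u(x)|\le1,\tag{3}$$

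with $w_B$ and $u(x)$ in a Hilbert space. For fixed $n$, call $|w_B|^2+n\lambda(r_B^2)$ the *cost* of $B$. Note that $|r_B|\le1+|w_B|$.

*Step 1: a prior yields a decomposition.* Let $X$ be $\lambda$-regular and $D=1+(E\|M_n\|^2)^{1/2}$. Set $b_B=E\{M_n(B)\mid\mu\}$. Since $M_n(B)$ is symmetric in $X_1,\dots,X_n$, there is a function $g_B$ such that

$$E\{M_n(B)\mid\mu,X_i\}=b_B+g_B(\mu,X_i),\qquad i\le n.$$

The variables $b_B,g_B(\mu,X_1),\dots,g_B(\mu,X_n)$ are projections of $M_n(B)$ on mutually orthogonal subspaces of $L^2(P)$. Thus

$$E(b_B^2)+nE\{g_B(\mu,X_1)^2\}\le D^2.$$

By the martingale property, $E\{M_n(B)\mid X_1\}=I_B(X_1)-E\{\mu(B)\mid X_1\}$. Therefore

$$I_B(X_1)=E\{b_B+\mu(B)\mid X_1\}+E\{g_B(\mu,X_1)\mid X_1\}.$$

In the Hilbert space $L^2(P)$, define

$$u(x)=K^{-3/2}\frac{f(x)}{E\{f(x)\}},\qquad w_B=K^{3/2}\{b_B+\mu(B)\}.$$

Condition (1) gives $|u(x)|\le1$. By Bayes' formula, $E\{b_B+\mu(B)\mid X_1\}=\langle w_B,u(X_1)\rangle$. So the remainder in (3) satisfies $nE\{r_B(X_1)^2\}\le D^2$. The law of $X_1$ is at least $\lambda/K$, and hence every $B$ has cost at most $CD^2$.

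*Step 2: a decomposition yields signs.* Let the $Y_i$ be i.i.d. with law $\lambda$. Applying (F1) to the functions $r_B^2$, with $\beta=CD^2$, gives

$$E\Big\{\max_{B\in\mathcal D_n}\sum_{i=1}^nr_B(Y_i)^2\Big\}\le CD^2\log n.$$

Now $I_B(Y_i)$ is the inner product of $(w_B,r_B(Y_1),\dots,r_B(Y_n))$ and $(u(Y_i),e_i)$, where $e_i$ is the $i$-th coordinate vector of $\mathbb R^n$. By (F3), the hereditary discrepancy of the sample relative to $\mathcal D_n$ has $L^2$-norm at most $CD\log n$. By (F2), passing from $\mathcal D_n$ to $\mathcal D$ adds at most $C\log n$. This proves (i).

*Step 3: signs yield a decomposition.* We show that $\mathcal D_n$ admits a finite dimensional decomposition (3), with $u$ constant on the atoms generated by $\mathcal D_n$, in which every cost is at most $C(H_n\log n)^2$.

Given two such decompositions and $0<t<1$, the vectors $(\sqrt t\,w_B,\sqrt{1-t}\,w_B^*)$ and $(\sqrt t\,u,\sqrt{1-t}\,u^*)$ define a third, with remainder $tr_B+(1-t)r_B^*$. So the vectors in $\mathbb R^{\mathcal D_n}$ that dominate some vector of costs form a convex set. By separation, it suffices to bound the average cost under an arbitrary probability vector $(p_B)$, using a decomposition that may depend on $(p_B)$. Let

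$$F(x)=\big(\sqrt{p_B}\,I_B(x):B\in\mathcal D_n\big),\qquad\text{so that }|F(x)|\le1.$$

Fix $t>0$ and scan $Y_1,\dots,Y_n$. Retain $F(Y_i)$ if its distance from the span $U_{i-1}$ of the previously retained vectors exceeds $t$. Let $k$ be the number retained and $\Delta=\operatorname{disc}(Y_1,\dots,Y_n)$. The retained vectors generate a lattice in $U_n$ whose cells have volume at least $t^k$.

Every point of $U_n$ is within $\Delta$ of this lattice. To see this, take a combination of the retained vectors with dyadic coefficients, and remove the binary digits starting from the last. The $l$-th digit is removed by adding $2^{-l}\chi_i$ to the coefficients where it equals $1$. With optimal signs, this moves the point by at most $2^{-l}\Delta$. General coefficients follow by approximation.

The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Comparing volumes gives $kt^2\le2\pi e\Delta^2$. Also,

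$$E(k)=\sum_{i=1}^nE\,\lambda\{\operatorname{dist}(F,U_{i-1})>t\}\ge n\,E\,\lambda\{\operatorname{dist}(F,U_n)>t\}.$$

Hence some realization $V$ of $U_n$ satisfies $\dim V+n\lambda\{\operatorname{dist}(F,V)>t\}\le CH_n^2/t^2$.

Let $m$ be the least integer with $4^m\ge n$. Take $t=2^{-l}$ for $l=1,\dots,m$ and form partial sums of the resulting subspaces. We get $\{0\}=V_0\subset V_1\subset\dots\subset V_m$ such that

$$\dim V_l+n\lambda\{\operatorname{dist}(F,V_l)>2^{-l}\}\le CH_n^24^l.\tag{4}$$

Let $Q_l$ be the projection on $V_l\cap V_{l-1}^\perp$. Let $l(x)$ be the largest $l\le m$ such that $\operatorname{dist}(F(x),V_i)\le2^{-i}$ for all $i\le l$. Define

$$u(x)=\frac1{\sqrt m}\sum_{l=1}^{l(x)}2^{l-1}Q_lF(x),\qquad w_B=\sqrt{\frac m{p_B}}\,\sum_{l=1}^m2^{1-l}Q_le_B,$$

where $e_B$ is the coordinate vector of $B$, and $w_B=0$ if $p_B=0$. Since $|Q_lF(x)|\le2^{1-l}$ for $l\le l(x)$, we have $|u(x)|\le1$. Further,

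$$\sum_Bp_B|w_B|^2\le m\sum_{l=1}^m4^{1-l}\dim V_l\le Cm^2H_n^2,$$

$$\sum_Bp_Br_B(x)^2\le\operatorname{dist}(F(x),V_{l(x)})^2\le4^{-l(x)}.$$

By (4), $n\lambda\{x:l(x)=l\}\le CH_n^24^{l+1}$ for $l<m$. So $n\sum_Bp_B\lambda(r_B^2)\le1+CmH_n^2$, which completes the step.

*Step 4: decompositions yield a prior.* Consider any finite dimensional Borel maps $u_m$, $m\ge1$, such that $|u_m|\le1$ and $u_m$ takes at most $e^{Cm}$ values. With independent standard Gaussian vectors $\xi_m$, let

$$G=\sum_mm^{-2}\langle\xi_m,u_m\rangle,\qquad f=e^G/\lambda(e^G).\tag{5}$$

Given $(\xi_m)$, let $X$ be i.i.d. with density $f$. The sub-Gaussian norm of $\sup_x|\langle\xi_m,u_m(x)\rangle|$ is at most $C\sqrt m$. Thus $1/T\le f\le T$ for a random variable $T$ with moments of all orders, and $X$ is $\lambda$-regular.

The derivative of $\sum_{i\le n}\log f(X_i)$ with respect to $\xi_m$, in the direction $w$, is $m^{-2}n(\mu_n-\mu)(\langle w,u_m\rangle)$. Gaussian integration by parts in Bayes' formula, together with (2), gives

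$$M_n(\langle w,u_m\rangle)=m^2E\{\langle w,\xi_m\rangle\mid\mathcal G_n\}.\tag{6}$$

Now take $u_m$ from Step 3 with $n=2^m$, which is allowed by (F2). For this $n$, write

$$I_B=\langle w_{B'},u_m\rangle+r_{B'}+(I_B-I_{B'}).$$

Apply $M_n$ and take the supremum over $B$. By (6), the first term has $L^2$-norm at most $Cm^2\sqrt m\cdot mH_n$. For the other two, use (2) and then apply (F1) and (F2) conditionally on $(\xi_m)$. Their $L^2$-norms are at most $Cm^2H_n$ and $Cm$. Doob's inequality now gives

$$\Big|\max_{n\le2^m}\|M_n\|\Big|_2\le Cm^{7/2}H_{2^m}.$$

The sequence $H_n$ is nondecreasing and $H_{2n}\le2H_n$. This yields the first assertion of (ii), and the Borel-Cantelli lemma yields the second. □

For each VC-class, $H_n=O(n^{1/2-\epsilon})$ for some $\epsilon>0$; see [18, Chapter 5]. Thus, whatever $\mathcal D$ and $\lambda$ are in Theorem 1, some prior on $\lambda$-densities improves on the general bound of [8] by a power of $n$.

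### 4.2. Half spaces

In this subsection $S=\mathbb R^d$ with $d\ge2$, and $\mathcal D$ is the class of half spaces. We write $U$ for the unit ball and $\lambda$ for the uniform law on $U$. As in [8], $P_\nu$ makes $X$ i.i.d. with law $\nu$. Under $P_\nu$, the predictive $a_n$ is still the function of $X_1,\dots,X_n$ computed from the prior.

**Theorem 2.** *Let $L:[1,\infty)\to[1,\infty)$ be nondecreasing, with $L(2t)/L(t)\to1$ as $t\to\infty$. Define*

$$\rho_n=n^{-\frac{d+1}{2d}}L(n),\qquad\Sigma=\sum_n\frac1{n\,L(n)^{2d}}.$$

(i) *If $\Sigma=\infty$ and $X$ is c.i.d. with respect to any filtration, then*

$$\limsup_n\|\mu_n-a_n\|/\rho_n=\infty$$

*a.s. on the event that $\mu$ is not singular with respect to Lebesgue measure.*

(ii) *If $\Sigma<\infty$, there is an exchangeable sequence such that $\mu$ is a.s. equivalent to $\lambda$ and $\|\mu_n-a_n\|=O(\rho_n)$ a.s. The same rate holds $P_\nu$-a.s. for every $\nu$ with a bounded density with respect to $\lambda$.*

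*Proof of* (i). To stay close to $\mu_n$, the predictive must follow the sampling noise at small scales. We show that the resulting oscillations are too large for a nonnegative martingale. Let $\phi_h$ be the density of $N(0,h^2I)$.

*Step 1: a smoothing inequality.* If $\sigma$ is a difference of two probability measures, $R\ge1$ and $0<h\le1$, then

$$\int_{|x|\le R}(\sigma*\phi_h)(x)^2\,dx\le C_R\,h^{-d-1}\|\sigma\|^2.\tag{7}$$

For a unit vector $e$, let $F_e(t)=\sigma\{y:e\cdot y\le t\}$, so that $|F_e|\le\|\sigma\|$. Fourier inversion in polar coordinates gives $\phi_h(x)=\int k_h(e\cdot x)\,de$, where the integral is over the unit sphere and

$$k_h(t)=c_d\int_{\mathbb R}|s|^{d-1}\exp(ist-h^2s^2/2)\,ds.$$

Integrating by parts $d+1$ times on each half line shows that $|k_h'(t)|\le C|t|^{-d-1}$. By scaling, $C$ does not depend on $h$. We have

$$\sigma*\phi_h(x)=\int(k_h'*F_e)(e\cdot x)\,de.$$

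For $|x|\le R$, the part of $F_e$ outside $[-R-1,R+1]$ contributes at most $C\|\sigma\|$. Let $G_e$ be the remaining part. Its contribution is a constant times the real part of

$$\int\!\!\int_0^\infty is\exp(-h^2s^2/2)\,\widehat G_e(s)\exp(is\,e\cdot x)\,s^{d-1}\,ds\,de.$$

This is a Fourier integral on $\mathbb R^d$. By Plancherel's theorem, its squared $L^2$-norm is at most

$$C\int\!\!\int_0^\infty s^{d+1}\exp(-h^2s^2)\,|\widehat G_e(s)|^2\,ds\,de\le C_Rh^{-d-1}\|\sigma\|^2.$$

This proves (7).

*Step 2: choice of scales.* Let

$$\ell_m=L(2^m)^{-2d},\qquad\epsilon_m=\frac{\ell_m}{\ell_1+\dots+\ell_m},\qquad h_m=(2^m\epsilon_m)^{-1/d}.$$

Since $\Sigma=\infty$, we have $\sum_m\ell_m=\infty$, and so $\sum_m\epsilon_m=\infty$ by the Abel-Dini theorem. Also $\epsilon_m/\ell_m\to0$ and $\epsilon_{m+1}/\epsilon_m\to1$. Discarding finitely many $m$, we may assume that $1>h_m\downarrow0$. From now on $n=2^m$ and $h=h_m$. Then

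$$h^{-(d+1)/2}\rho_n=\sqrt{\epsilon_m}\,(\epsilon_m/\ell_m)^{1/(2d)}=o(\sqrt{\epsilon_m}).\tag{8}$$

We regard random functions of $x$ as random variables on $\Omega\times\mathbb R^d$, under $\overline P=P\times N(0,I)$.

*Step 3: oscillations of the predictive.* For a nonnegative martingale $(Z_k)$ and integers $k_1<k_2<\dots$, one has

$$\sum_m\ \max_{k_m\le k\le k_{m+1}}(Z_k-Z_{k_m})^2<\infty\quad\text{a.s.}\tag{9}$$

Indeed, the bounded supermartingale $Z_k\wedge c$ is an $L^2$-bounded martingale minus an increasing process with a finite limit. Both satisfy (9), the former by Doob's inequality. Since $\sup_kZ_k<\infty$ a.s., it remains to let $c\to\infty$.

Take an independent Brownian motion in $\mathbb R^d$ and let $\zeta_m$ be its position at time $1-h_m^2$. List the variables

$$a_i*\phi_{h_m}(\zeta_m),\qquad2^m\le i\le2^{m+1},$$

in lexicographic order of $(m,i)$. They form a nonnegative martingale for the filtration $\mathcal G_i\vee\sigma(\zeta_l:l\le m)$. Within a block this follows from $a_i=E(\mu\mid\mathcal G_i)$, and between blocks from the semigroup property of Gaussian kernels. Define

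$$O_m(x)=\max_{n\le i\le2n}|(a_i-a_n)*\phi_h(x)|.$$

By (9), $Q=\sum_mO_m(\zeta_m)^2$ is a.s. finite. Since $\sum_mE\{e^{-Q}O_m(\zeta_m)^2\}\le1$ while $\sum_m\epsilon_m=\infty$, the ratio $O_m(\zeta_m)^2/\epsilon_m$ tends to $0$ in probability along a subsequence. The law of $\zeta_m$ converges to $N(0,I)$ in total variation. Therefore, in $\overline P$-probability,

$$O_m\to0,\qquad\text{and}\qquad O_m/\sqrt{\epsilon_m}\to0\ \text{ along a subsequence.}\tag{10}$$

The same argument gives the first of these limits when $h_m$ is replaced by $h_m/\sqrt2$.

*Step 4: sampling noise.* Let

$$N_m(x)=\frac1{n\sqrt{\epsilon_m}}\sum_{i=n}^{2n-1}\{\phi_h(x-X_{i+1})-a_i*\phi_h(x)\}.$$

The identity

$$\sum_{i=n}^{2n-1}(\delta_{X_{i+1}}-a_i)=M_{2n}-M_n+2n(a_{2n}-a_n)-\sum_{i=n}^{2n-1}(a_i-a_n)$$

gives

$$\sqrt{\epsilon_m}\,|N_m|\le n^{-1}|(M_{2n}-M_n)*\phi_h|+3O_m.$$

Let $A=\{\sup_k\|\mu_k-a_k\|/\rho_k<\infty\}$. By (7), (8) and (10),

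$$I_AN_m\to0\quad\text{in }\overline P\text{-probability along a subsequence.}\tag{11}$$

On the other hand, $N_m$ is a sum of martingale differences, each bounded by $Ch^{-d}/(n\sqrt{\epsilon_m})=C\sqrt{\epsilon_m}\to0$. With $\kappa=(4\pi)^{-d/2}$ we have $\phi_h^2=\kappa h^{-d}\phi_{h/\sqrt2}$. So the conditional variances add up to

$$\frac1n\sum_{i=n}^{2n-1}\big\{\kappa\,a_i*\phi_{h/\sqrt2}-h^d(a_i*\phi_h)^2\big\}=V_m+o_{\overline P}(1),\qquad V_m=\kappa\,a_n*\phi_{h/\sqrt2}.$$

Here we used Step 3 and the boundedness of $a_n*\phi_h$ in $L^1(\overline P)$.

Let $f$ be a jointly measurable density of the absolutely continuous part of $\mu$, and $f_n(x)=E\{f(x)\mid\mathcal G_n\}$. Then $V_m\ge\kappa f_n*\phi_{h/\sqrt2}$, and the right side tends to $\kappa f$ in $L^1(\overline P)$.

Suppose that $\overline P(A\cap\{\kappa f>2\delta\})>0$ for some $\delta>0$. Then

$$\liminf_m\overline P(A\cap\{V_m>\delta\})>0.$$

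The event $\{V_m>\delta\}$ is determined by $x$ and $\mathcal G_n$. Conditionally on it, $N_m/\sqrt{V_m}$ converges in law to $N(0,1)$, by the martingale central limit theorem [14, Chapter 3]. This contradicts (11). Hence $\mu$ is singular a.s. on $A$. □

*Proof of* (ii). The log-density will be a series of functions carried by thin slabs, with heavy-tailed coefficients.

*Step 1: the prior.* For $j\ge1$, let $\Theta_j$ consist of the pairs $\theta=(e,t)$, where $e$ ranges over a maximal $2^{-j}$-separated subset of the unit sphere and $t\in2^{-j}\mathbb Z\cap[-1,1]$. Writing $[z]=\min\{1,\max(0,z)\}$, define

$$g_\theta(x)=\big[-2-2^j(e\cdot x-t)\big],\qquad g^\theta(x)=\big[3-2^j(e\cdot x-t)\big].$$

If the boundary of a half space $B$ meets $U$, then $g_\theta\le I_B\le g^\theta$ on $U$ for some $\theta\in\Theta_j$.

For $j\ge2$, assign to $\theta$ a parent $\theta'\in\Theta_{j-1}$ within $2^{1-j}$ in both coordinates. For $j=1$, set $g_{\theta'}=0$. Let $\mathcal V_j$ be the indexed family of functions

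$$(g_\theta-g_{\theta'})^+,\qquad(g_\theta-g_{\theta'})^-,\qquad g^\theta-g_\theta\qquad(\theta\in\Theta_j).$$

It has at most $C2^{jd}$ members. Each takes values in $[0,1]$, is $2^{j+1}$-Lipschitz, and vanishes on $2U$ outside the slab $|e\cdot x-t|\le12\cdot2^{-j}$.

If $x,y\in2U$ and $v(x)v(y)>0$, then $e$ lies in the band $|e\cdot(x-y)|\le24\cdot2^{-j}$. For each $e$, only boundedly many $t$ are possible. Estimating the area of the band gives

$$\sum_{v\in\mathcal V_j}v(x)v(y)\le C2^{j(d-1)}\min\{1,\,2^{-j}/|x-y|\}.\tag{12}$$

Put $q=4d+5$ and $s_j=2^{-j(d-1)/2}L(2^{jd})^{-d}$. Since $\Sigma<\infty$, inequality (12) implies

$$\sup_{x\in2U}\sum_j\sum_{v\in\mathcal V_j}s_j^2v(x)^2\le C\sum_jL(2^{jd})^{-2d}<\infty.\tag{13}$$

Take independent variables $\xi_v$, where $\xi_v$ has density proportional to $(1+|z|/s_j)^{-q}$ for $v\in\mathcal V_j$. By (13), almost surely the series $G=\sum_j\sum_{v\in\mathcal V_j}\xi_vv$ converges $\lambda$-a.e. We let $\mu$ have density $e^G/\lambda(e^G)$. The next step shows that this is well defined.

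*Step 2: masses of slabs.* We prove that, almost surely,

$$\lambda(e^G)<\infty\qquad\text{and}\qquad\sup_j\max_{v\in\mathcal V_j}2^j\lambda(ve^G)<\infty.\tag{14}$$

For $v\in\mathcal V_j$, let $\eta_v=\xi_vI\{|\xi_v|\le s_j2^{j/4}\}$. Then $|\eta_v|\le1$ and $P(\eta_v\ne\xi_v)\le2^{-j(d+1)}$. So, almost surely, the truncation changes only finitely many coefficients. Define

$$Z_v(x)=\frac{e^{\eta_vv(x)}}{E\{e^{\eta_vv(x)}\}},\qquad F_j=\prod_{l\le j}\prod_{v\in\mathcal V_l}Z_v,\qquad F_0=1.$$

By symmetry, $1\le E\{e^{p\eta_vv(x)}\}\le\exp\{C_ps_j^2v(x)^2\}$. In view of (13), every finite product of distinct factors $Z_v(x)$ has $L^p$-norm at most $C_p$, uniformly in $x\in2U$. Also, $e^G$ is $\lambda$-a.e. at most a finite random multiple of $\lim_jF_j$.

For $x\in U$ and a unit vector $e$, consider the segment $\gamma=(x,e)$ and write $\gamma(g)=\int_{-1}^1g(x+re)\,dr$. Let $T_j=\sup_\gamma\gamma(F_j)$. A slab can be filled with segments parallel to its faces. By Fubini's theorem and Fatou's lemma, (14) follows once we show that $\sup_jT_j<\infty$ a.s.

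Insert the factors of level $j$ one at a time. This writes $\gamma(F_j-F_{j-1})$ as a sum of martingale differences. Since $|Z_v-1|\le Cs_j2^{j/4}v$, the difference indexed by $v$ has $L^p$-norm at most $C_ps_j2^{j/4}\gamma(v)$. By (12), $\sum_{v\in\mathcal V_j}\gamma(v)^2\le Cj2^{j(d-2)}$. For $p\ge2$, the Burkholder and Minkowski inequalities then give

$$|\gamma(F_j-F_{j-1})|_p^2\le C_ps_j^22^{j/2}\sum_{v\in\mathcal V_j}\gamma(v)^2\le C_p\,j\,2^{-j/2}.$$

Choose a $2^{-j(d+2)}$-net of the pairs $(x,e)$, with at most $2^{Cj}$ elements. Let $D_j$ be the maximum of $|\gamma(F_j-F_{j-1})|$ over this net. For large $p$, the bound $E(D_j)\le C_p2^{Cj/p}\sqrt j\,2^{-j/4}$ is summable. The function $\log F_j$ is $C2^{j(d+1)}$-Lipschitz, so

$$T_j\le\exp(C2^{-j})\,(T_{j-1}+D_j).$$

Thus $\sup_jT_j<\infty$ a.s., and (14) holds.

*Step 3: an inequality for the predictive.* For $\lambda^n$-almost all data, all $v\in\mathcal V_j$ and all $0<\delta\le1$,

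$$|M_n(v)|\le\delta\,n\mu_n(v)+\frac{2q}\delta\log\Big(1+\frac\delta{s_j}\Big).\tag{15}$$

Indeed, adding $z$ to $\xi_v$ multiplies the likelihood by

$$\exp\big(n\{z\mu_n(v)-\log\mu(e^{zv})\}\big).$$

The same shift changes the density of $\xi_v$ by a factor at most $(1+|z|/s_j)^q$. By Bayes' formula, the posterior mean of the displayed quantity is therefore at most $(1+|z|/s_j)^q$. Since $\log\mu(e^{zv})\le(e^z-1)\mu(v)$, Jensen's inequality gives

$$n\{z\mu_n(v)-(e^z-1)a_n(v)\}\le q\log(1+|z|/s_j).$$

To get (15), take $z=\pm\delta$ and use $\delta/(e^\delta-1)\ge1-\delta$ and $\delta/(1-e^{-\delta})\le1+\delta$.

*Step 4: chaining.* Fix $\nu\ll\lambda$ such that $\sup_j\max_{v\in\mathcal V_j}2^j\nu(v)<\infty$. Every $\nu$ with a bounded density qualifies, and so does almost every value of $\mu$, by (14). Hence it suffices to prove the rate under $P_\nu$. Constants may now depend on $\nu$.

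Let $k$ be the largest integer with $2^k\le n/\log n$. By Chernoff's bound and the Borel-Cantelli lemma, almost surely for large $n$,

$$n\mu_n(v)\le Cn2^{-j}\qquad\text{for all }j\le k\text{ and }v\in\mathcal V_j.\tag{16}$$

If $g_\theta\le I_B\le g^\theta$ on $U$, with $\theta\in\Theta_k$, then

$$M_n(g^\theta)-n\mu_n(g^\theta-g_\theta)\le M_n(B)\le M_n(g_\theta)+n\mu_n(g^\theta-g_\theta).$$

Expanding $g_\theta$ along its ancestors and using (16), we obtain

$$\|M_n\|\le3\sum_{j\le k}\max_{v\in\mathcal V_j}|M_n(v)|+C\log n.$$

Let $J$ be the largest integer with $2^{Jd}\le nL(n)^{-2d}$. Then $1\le J\le k$ for large $n$. For $j\le J$, let $\delta\to0$ in (15). These levels contribute at most

$$C\sum_{j\le J}s_j^{-1}\le C2^{J(d-1)/2}L(n)^d\le C\sqrt{n2^{-J}}.$$

For $J<j\le k$, take $\delta=(n2^{-j})^{-1/2}$. Since $2^{jd}\le2^{(j-J)d}n$ and $L(2t)\le CL(t)$,

$$\delta/s_j\le2^{(j-J)d/2}\{L(2^{jd})/L(n)\}^d\le C^{j-J}.$$

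By (15) and (16), these levels contribute at most

$$C\sum_{j>J}(j-J)\sqrt{n2^{-j}}\le C\sqrt{n2^{-J}}.$$

Finally, $\sqrt{n2^{-J}}+\log n\le Cn\rho_n$. □

### 4.3. Convex sets

Here $S=[0,1]^d$ with $d\ge2$, and $\lambda$ is the uniform law on $S$.

**Theorem 3.** *Let $\mathcal D$ be the class of convex sets. Put $\beta=5/8$ if $d=2$ and $\beta=2/(d+1)$ if $d\ge3$.*

(i) *Every $\lambda$-regular sequence satisfies $\liminf_nn^\beta E\|\mu_n-a_n\|>0$.*

(ii) *Some $\lambda$-regular sequence satisfies $E\|\mu_n-a_n\|=O\big(n^{-\beta}(\log n)^2\big)$.*

*Proof.* (i) Take $n$ large. Let $\delta=n^{-1/4}$ if $d=2$ and $\delta=n^{-1/(d+1)}$ if $d\ge3$. Put $t_n=(\delta^{d+1}/n)^{1/2}$, so that $t_n\delta^{1-d}=n^{-\beta}$. The cap

$$A=\{y:|y|\le1/8,\ y_d>(\cos\delta)/8\}$$

has volume of order $\delta^{d+1}$. Its translate $A^*$ by $\delta^2$ along the last axis is disjoint from it. Let $\psi=I_A-I_{A^*}$ and $\psi_{R,z}(x)=\psi(R^{-1}(x-z))$. We denote by $\operatorname{Av}$ the uniform average over rotations $R$ and points $z\in[1/4,3/4]^d$.

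A ball of radius $1/8$ contains at least $c\delta^{1-d}$ disjoint caps congruent to $A$. Deleting any of them leaves a convex set. Given a signed measure $\sigma$, compare the deletion of the caps of positive measure with the deletion of the others. This shows that the absolute values of the measures of the caps add up to at most $2\|\sigma\|$. Averaging over rotations, and over centers in $[1/8,7/8]^d$, we obtain

$$\operatorname{Av}|\sigma(\psi_{R,z})|\le C\delta^{d-1}\|\sigma\|.$$

So it suffices to prove

$$E\operatorname{Av}|(\mu_n-\mu)(\psi_{R,z})|\ge c\,t_n,\qquad E\operatorname{Av}|(a_n-\mu)(\psi_{R,z})|=o(t_n).\tag{17}$$

Fix $R,z$ and let $p=\mu(|\psi_{R,z}|)$. By (1) and the Paley-Zygmund and Markov inequalities, $c\delta^{d+1}\le p\le C\delta^{d+1}$ with probability at least $c$. On this event $np\ge c$ and $p\le1/2$. Conditionally on $\mu$, the variable $n(\mu_n-\mu)(\psi_{R,z})$ then has variance at least $np/2$ and fourth moment at most $C(np)^2$. By Hölder's inequality, its absolute mean is at least $c\sqrt{np}$. This gives the first part of (17).

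Let $g$ be the density of $a_n-\mu$, extended by $0$ outside $S$. By (1) and martingale convergence, $E\{\lambda(g^2)\}\to0$. If $d\ge3$, then $t_n=\delta^{d+1}$, and integration over $z$ gives

$$\operatorname{Av}|\lambda(g\psi_{R,z})|\le Ct_n\lambda(|g|).$$

Let $d=2$. The horizontal sections of $A$ are intervals, and its height is at most $\delta^2$. Hence

$$|\widehat\psi(y)|\le C\delta^3\min\{1,\delta^2|y|\}\,\min\{1,(\delta|y_1|)^{-1}\}.$$

The mean of $|\widehat\psi|^2$ on the circle $|y|=r$ is thus at most $C\delta^6\cdot\delta^2r\cdot(\delta r)^{-1}=C\delta^7=Ct_n^2$. Plancherel's theorem in the variable $z$ yields

$$\operatorname{Av}\{\lambda(g\psi_{R,z})^2\}\le Ct_n^2\lambda(g^2).$$

In both cases the second part of (17) follows.

(ii) For $0<\epsilon\le1$, the indicators of convex sets are covered by $\exp(C\epsilon^{-(d-1)/2})$ brackets of size $\epsilon$ in $L^1(\lambda)$; see [25, Corollary 2.7.9]. Consider any class of functions with this covering property such that $|g|\le1$ and $\lambda(|g|)\le\tau$, where $\epsilon_0:=n^{-2/(d+1)}\le\tau\le1$. If the $Y_i$ are i.i.d. with law $\nu\le T\lambda$, then

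$$E\sup_g\Big|\sum_{i=1}^n\{g(Y_i)-\nu(g)\}\Big|\le CT\Big\{n\epsilon_0+\sqrt n\sum_\epsilon\epsilon^{(3-d)/4}\Big\},\tag{18}$$

where $\epsilon$ ranges over the powers of $2$ in $[\epsilon_0/2,\tau]$. To check this standard bound, replace $g$ by the ends of its smallest bracket, at a cost $Tn\epsilon_0$, and link brackets of consecutive sizes. By Bernstein's inequality, the links of size $\epsilon$ contribute at most $C\{\sqrt{nT}\,\epsilon^{(3-d)/4}+\epsilon^{-(d-1)/2}\}$.

If $d\ge3$, let $X$ be i.i.d. with law $\lambda$ and apply (18) with $\tau=1$.

If $d=2$, use the prior (5), where $u_m(x)$ is the coordinate vector indexed by the dyadic square of side $2^{-m}$ containing $x$. Let $\Pi_m$ denote averaging over these squares. For $n=4^k$, write

$$I_B=\lambda(B)+\sum_{m=1}^k\langle w_{B,m},u_m\rangle+r_B,$$

where $w_{B,m}$ lists the values of $(\Pi_m-\Pi_{m-1})I_B$ and $r_B=I_B-\Pi_kI_B$. The boundary of $B$ meets at most $C2^m$ squares of side $2^{-m}$. Thus, for convex $B$ and $B^*$,

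$$|w_{B,m}|^2\le C2^m,\qquad|w_{B,m}-w_{B^*,m}|^2\le4^m\lambda(B\Delta B^*),\qquad\lambda(|r_B|)\le Cn^{-1/2}.$$

Dudley's entropy bound gives

$$E\sup_B|\langle w_{B,m},\xi_m\rangle|\le C2^m\int_0^{C2^{-m/2}}s^{-1/2}\,ds\le C2^{3m/4}.$$

A bracket $[g_1,g_2]$ for $I_B$ yields the bracket $[g_1-\Pi_kg_2,\ g_2-\Pi_kg_1]$ for $r_B$. So, for large $n$, inequality (18) applies to the functions $r_B$ conditionally on $(\xi_m)$, with $\tau=Cn^{-1/2}$. By (2) and (6),

$$E\|M_n\|\le C\sum_{m\le k}m^22^{3m/4}+C(n^{1/3}+n^{3/8})\le Cn^{3/8}(\log n)^2.$$

Since $E\|M_n\|$ is nondecreasing, the bound extends to all large $n$. □

**Corollary 4.** *Let $\lambda$ be uniform on $[0,1]^d$, $d\ge2$. Define the best exponent of $\mathcal D$ as the supremum of those $\beta$ such that $E\|\mu_n-a_n\|=O(n^{-\beta})$ for some $\lambda$-regular sequence. The best exponents of lower orthants, half spaces, balls and convex sets are those listed in Section 1.*

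*Proof.* Convex sets are covered by Theorem 3. The discrepancy of any $n$ points is $O((\log n)^{d+1/2})$ for orthants [19]. It is $O(n^{1/2-1/(2d)}\sqrt{\log n})$ for half spaces and balls [18, Chapter 5]. By Theorem 1, the best exponents are at least as large as claimed.

For orthants, $\|\mu_n-a_n\|\ge2^{-d}/n$, because $a_n$ has no atoms. For half spaces, suppose that an exponent larger than $(d+1)/(2d)$ were attained. Doob's inequality for $\|M_n\|$ and the Borel-Cantelli lemma would give $\|\mu_n-a_n\|=O(n^{-(d+1)/(2d)})$ a.s. This contradicts Theorem 2-(i) with $L=1$. Finally, the indicator of a half space is a pointwise limit of indicators of balls, so the distance over balls is at least the distance over half spaces. □

## References

[1] Agapiou S., Castillo I. (2024) Heavy-tailed Bayesian nonparametric adaptation, *Ann. Statist.*, 52, 1433-1459.

[2] Alexander R. (1990) Geometric methods in the study of irregularities of distribution, *Combinatorica*, 10, 115-136.

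[3] Banaszczyk W. (1998) Balancing vectors and Gaussian measures of $n$-dimensional convex bodies, *Random Structures Algorithms*, 12, 351-360.

[4] Beck J. (1988) On the discrepancy of convex plane sets, *Monatsh. Math.*, 105, 91-106.

[5] Berti P., Pratelli L., Rigo P. (2004) Limit theorems for a class of identically distributed random variables, *Ann. Probab.*, 32, 2029-2052.

[6] Berti P., Crimaldi I., Pratelli L., Rigo P. (2009) Rate of convergence of predictive distributions for dependent data, *Bernoulli*, 15, 1351-1367.

[7] Berti P., Pratelli L., Rigo P. (2013) Exchangeable sequences driven by an absolutely continuous random measure, *Ann. Probab.*, 41, 2090-2102.

[8] Berti P., Pratelli L., Rigo P. (2018) Asymptotic predictive inference with exchangeable data, *Braz. J. Probab. Stat.*, 32, 815-833.

[9] Boucheron S., Bousquet O., Lugosi G. (2005) Theory of classification: a survey of some recent advances, *ESAIM Probab. Stat.*, 9, 323-375.

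[10] Castillo I., Nickl R. (2014) On the Bernstein-von Mises phenomenon for nonparametric Bayes procedures, *Ann. Statist.*, 42, 1941-1969.

[11] Castillo I., Rousseau J. (2015) A Bernstein-von Mises theorem for smooth functionals in semiparametric models, *Ann. Statist.*, 43, 2353-2383.

[12] Diaconis P., Ylvisaker D. (1979) Conjugate priors for exponential families, *Ann. Statist.*, 7, 269-281.

[13] Giné E., Nickl R. (2008) Uniform central limit theorems for kernel density estimators, *Probab. Theory Related Fields*, 141, 333-387.

[14] Hall P., Heyde C.C. (1980) *Martingale limit theory and its application*, Academic Press.

[15] Kraft C.H. (1964) A class of distribution function processes which have derivatives, *J. Appl. Probab.*, 1, 385-388.

[16] Lovász L., Spencer J., Vesztergombi K. (1986) Discrepancy of set-systems and matrices, *European J. Combin.*, 7, 151-160.

[17] Matoušek J. (1995) Tight upper bounds for the discrepancy of half-spaces, *Discrete Comput. Geom.*, 13, 593-601.

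[18] Matoušek J. (1999) *Geometric discrepancy*, Springer.

[19] Matoušek J., Nikolov A., Talwar K. (2020) Factorization norms and hereditary discrepancy, *Int. Math. Res. Not.*, 751-780; arXiv:1408.1376.

[20] Muthukrishnan S., Nikolov A. (2012) Optimal private halfspace counting via discrepancy, *Proc. 44th ACM Symposium on Theory of Computing*, 1285-1292.

[21] Nikolov A., Talwar K., Zhang L. (2013) The geometry of differential privacy: the sparse and approximate cases, *Proc. 45th ACM Symposium on Theory of Computing*, 351-360.

[22] Rosa P. (2026) Semiparametric Bernstein-von Mises theorems from Stein's method, arXiv:2609.37939.

[23] Schmidt W.M. (1975) Irregularities of distribution IX, *Acta Arith.*, 27, 385-396.

[24] Stute W. (1977) Convergence rates for the isotrope discrepancy, *Ann. Probab.*, 5, 707-723.

[25] van der Vaart A., Wellner J.A. (1996) *Weak convergence and empirical processes*, Springer.
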